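\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\scp}[2]{\langle #1, #2 \rangle}
\newcommand{\iBPDN}{\mbox{\textit{i}\hspace{.5pt}\textup{BPDN}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of Stability for Compressed Sensing\\
with Partially Known Signal Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note revisits a theorem of Jacques on recovering a compressible
signal from noisy linear measurements when part of its support is given
in advance. The theorem bounds the error of \iBPDN, the program that
minimizes the $\ell_1$-norm outside the given part.

We prove it without splitting the error into a sequence of blocks or
into a convex combination of sparse vectors. One thresholding inequality
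replaces these constructions, and the Restricted Isometry Property is
applied on a single set of indices. The argument is self-contained,
improves both constants of the theorem, and works up to the known sharp
threshold $1/\sqrt2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Compressed Sensing \cite{CRT,Donoho} recovers a nearly sparse vector
from few linear measurements by convex optimization. Its standard
guarantees assume the Restricted Isometry Property (RIP), which says
that the sensing matrix almost preserves the length of sparse vectors.
The reconstruction error is not sparse, however, and most of the work in
a stability proof goes into bridging this gap.

We consider the variant in which $s$ indices are believed to lie in the
signal support. Vaswani and Lu \cite{VL} proposed to leave them out of
the $\ell_1$ penalty. Jacques \cite[Theorem~1]{Jacques} proved that this
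method tolerates noise, as well as signals that are only approximately
$k$-sparse elsewhere, if the RIP radii satisfy
$\delta_{2k}^2+2\delta_{s+2k}<1$. That proof follows Cand\`es
\cite{Candes} and cuts the error into sorted blocks. Later, Cai and
Zhang \cite{CZ14} and Xu and Xu \cite{XX} wrote the tail of the error as
a convex combination of sparse vectors. This led to sharp RIP conditions
\cite{CZ14}, which Chen and Li \cite{CL} extended to prior support
information.

We show that neither decomposition is needed. The error enters the
argument through its scalar product with one vector, and that product is
controlled by $s+2k$ components of this vector. The resulting proof
gives the whole of Jacques' theorem, constants included, under the
weaker condition $\delta_{s+2k}<1/\sqrt2$. This condition is already a
special case of \cite{CL}, so our contribution is the proof.
Section~\ref{sec:related} compares it with earlier ones and credits its
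ingredients.

\section{Framework and Notation}
\label{sec:framework}

The signal is an arbitrary $x\in\Rbb^n$, and the prior knowledge is a
set $T\subset\{1,\dots,n\}$ of size $\#T=s$. No inclusion between $T$
and $\supp x$ is assumed.

For $u\in\Rbb^n$ and an index set $S$ with complement $S^c$, the vector
$u_S$ agrees with $u$ on $S$ and vanishes on $S^c$. The vector $u^k$
retains only the $k$ largest components of $u$. ``Largest'' always
refers to absolute values, with ties broken arbitrarily. As in
\cite{Jacques}, for an integer $k\ge1$ we set
\[
r=x_{T^c},\qquad e_0(r;k)=k^{-1/2}\,\|r-r^k\|_1 .
\]

\section{Sensing Model}
\label{sec:sensing}

We are given a matrix $\Phi\in\Rbb^{m\times n}$ and measurements
$y\in\Rbb^m$ with $\|y-\Phi x\|_2\le\epsilon$. The matrix has the RIP
\cite{CT} of order $q\le n$ and radius $\delta_q\in[0,1)$ when
\[
\big|\,\|u\|_2^2-\|\Phi u\|_2^2\,\big|\ \le\ \delta_q\|u\|_2^2
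\]
for every $u$ with at most $q$ non-zero components. Equivalently, each
principal submatrix of size at most $q$ of the symmetric matrix
$\Id-\Phi^\top\Phi$ has its eigenvalues in $[-\delta_q,\delta_q]$. Hence
\begin{equation}
\label{eq:rip}
\|(u-\Phi^\top\Phi u)_W\|_2\ \le\ \delta_q\|u\|_2
\qquad\text{if }\ \supp u\subset W\ \text{ and }\ \#W\le q .
\end{equation}

\section{Reconstructing Outside the Known Support}
\label{sec:program}

The program named \emph{innovative} Basis Pursuit DeNoising in
\cite{Jacques} is
\begin{equation}
\tag{\iBPDN}
\argmin_{u\in\Rbb^n}\ \|u_{T^c}\|_1
\quad\text{subject to}\quad \|y-\Phi u\|_2\le\epsilon .
\end{equation}
Let $x^*$ be any solution and let $h=x^*-x$. Since $x$ is feasible too,
\begin{equation}
\label{eq:facts}
\|r+h_{T^c}\|_1\le\|r\|_1
\qquad\text{and}\qquad
\|\Phi h\|_2\le2\epsilon .
\end{equation}
We use nothing else about $x^*$.

\section{Instance Optimality of \iBPDN}
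\label{sec:main}

Part (ii) below is Theorem~1 of \cite{Jacques}, with the constants
obtained there. Part (i) is the stronger statement that our argument
produces.

\begin{theorem}
\label{thm:main}
Let $\Phi$ have the RIP of order $s+2k$ with radius
$\delta=\delta_{s+2k}$, and let $x^*$ solve \iBPDN.
\begin{itemize}
\item[\textup{(i)}] If $\delta<1/\sqrt2$, then
\[
\|x-x^*\|_2\ \le\
\frac{2\sqrt{2(1+\delta)}}{1-\sqrt2\,\delta}\;\epsilon
\ +\ \frac{2}{1-\sqrt2\,\delta}\;e_0(r;k).
\]
\item[\textup{(ii)}] In particular, if the radius $\delta_{2k}$ of order
$2k$ satisfies $\delta_{2k}^2+2\delta<1$, then
$\|x-x^*\|_2\le C_{s,k}\,\epsilon+D_{s,k}\,e_0(r;k)$, where
\[
C_{s,k}=\frac{4\sqrt{1+\delta}}{1-\delta-\mu},\qquad
D_{s,k}=\frac{2(1+\mu-\delta)}{1-\delta-\mu},\qquad
\mu=\sqrt{\delta^2+\delta_{2k}^2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $K$ index the $k$ largest components of $h$ in $T^c$. Put
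\[
S=T\cup K,\qquad a=\|h_S\|_2,\qquad b=a+2e_0(r;k),\qquad
\rho=\sqrt{a^2+b^2}.
\]
We show that $\|h\|_2\le\rho$, and then we bound $\rho$.

With $T_0=\supp r^k$, the first inequality of \eqref{eq:facts} gives
\[
\|r\|_1\ \ge\ \|r^k\|_1-\|h_{T_0}\|_1
+\|h_{T^c\setminus T_0}\|_1-\|r-r^k\|_1,
\]
that is, $\|h_{T^c\setminus T_0}\|_1\le\|h_{T_0}\|_1+2\|r-r^k\|_1$. This
remains true with $K$ in place of $T_0$, because
$\|h_K\|_1\ge\|h_{T_0}\|_1$. As
$k\|h_{S^c}\|_\infty\le\|h_K\|_1\le\sqrt k\,a$, we obtain
\begin{equation}
\label{eq:tail}
\|h_{S^c}\|_1\le b\sqrt k,\qquad \|h_{S^c}\|_\infty\le b/\sqrt k .
\end{equation}
The product of these two bounds gives $\|h_{S^c}\|_2^2\le b^2$, so
$\|h\|_2\le\rho$.

Now let $z=h_S-\Phi^\top\Phi h_S$. Let $U$ index the $k$ largest
components of $z$ in $S^c$, and let $\tau=\min_{i\in U}|z_i|$. Since
$|z_i|\le\tau$ on $S^c\setminus U$, the bounds \eqref{eq:tail} yield
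\begin{equation}
\label{eq:threshold}
\scp{z}{h_{S^c}}\ \le\
\tau\|h_{S^c}\|_1+\|h_{S^c}\|_\infty\sum_{i\in U}\big(|z_i|-\tau\big)
\ \le\ \frac{b}{\sqrt k}\,\|z_U\|_1\ \le\ b\,\|z_U\|_2 .
\end{equation}
We add $\scp{z}{h_S}\le a\|z_S\|_2$, use Cauchy--Schwarz in $\Rbb^2$,
and apply \eqref{eq:rip} on the set $S\cup U$ of size $s+2k$:
\begin{equation}
\label{eq:main}
a^2-\scp{\Phi h_S}{\Phi h}\ =\ \scp{z}{h}
\ \le\ a\|z_S\|_2+b\|z_U\|_2
\ \le\ \rho\,\|z_{S\cup U}\|_2\ \le\ \rho\,\delta\,a .
\end{equation}
By the RIP and \eqref{eq:facts},
$\scp{\Phi h_S}{\Phi h}\le2\epsilon\sqrt{1+\delta}\,a$. Hence
$a\le\delta\rho+2\epsilon\sqrt{1+\delta}$, which also holds if $a=0$.
The triangle inequality in $\Rbb^2$ then gives
\[
\rho\ \le\ \sqrt2\,a+2e_0(r;k)\ \le\
\sqrt2\,\delta\rho+2\sqrt{2(1+\delta)}\,\epsilon+2e_0(r;k).
\]
Solving for $\rho$ proves (i).

The hypothesis of (ii) implies $\delta\le\mu<1-\delta$, and therefore
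$0<1-\delta-\mu\le1-\sqrt2\,\delta$. Thus (i) applies. Its two constants
are at most $C_{s,k}$ and $D_{s,k}$, since $2\sqrt2\le4$ and
$1\le1+\mu-\delta$.
\end{proof}

\section{Observations}
\label{sec:observations}

First, the theorem of \cite{Jacques} includes the example
$\delta_{2k}=0.02$, $\delta_{s+2k}=0.2$, for which $C_{s,k}<7.32$ and
$D_{s,k}<3.35$. Part (i) lowers these values to $4.33$ and $2.79$
without using $\delta_{2k}$. It also gives $x^*=x$ when $\epsilon=0$ and
$r$ is $k$-sparse.

Second, the number $1/\sqrt2$ cannot be increased, even for $s=0$. For
every $\eta>0$ and every $k\ge5/\eta$, there is a matrix with
$\delta_{2k}<1/\sqrt2+\eta$ for which noiseless $\ell_1$ minimization
fails to recover some $k$-sparse vector \cite[Theorem~2.2]{CZ14}. This
obstruction was first found by Davies and Gribonval \cite{DG}.

Finally, the proof uses the RIP only for vectors supported in
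$T\cup K\cup U$. Part (i) therefore holds as soon as $\Phi$ satisfies
the RIP inequality on the vectors with at most $2k$ non-zero components
outside $T$. This is the $\delta$-stable embedding hypothesis of
Davenport et al.~\cite{DBWB}, which is contrasted with the full RIP in
\cite[Section~7]{Jacques}.

\section{Connection to Block and Convex Decompositions}
\label{sec:related}

The proofs discussed here all start from \eqref{eq:facts} and from the
same $\ell_1$ estimate on the tail of $h$. They differ in how that tail
is brought within reach of the RIP.

In \cite{Candes,Jacques}, the tail is cut into blocks $T_1,T_2,\dots$,
and each block is compared with the preceding one. The first block joins
the leading part of the error. Every other block produces two cross
terms, which are bounded by a polarization lemma and summed. A shorter
textbook version of this method \cite[Theorem~6.9]{FR} requires
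$\delta_{2k}<1/3$, so it does not cover Jacques' condition even when
$s=0$. The refinement to $\delta_{2k}<4/\sqrt{41}$ \cite{AS},
\cite[Chapter~6]{FR} needs further inequalities. Our proof has no
sequence of blocks and no separate estimate of cross terms. The
distortion on $S$ and the interaction with the tail are the two pieces
$z_S$ and $z_U$ of one vector, and \eqref{eq:main} bounds them together.
This is also why the threshold improves.

The closest earlier proofs are those of Cai and Zhang \cite{CZ13,CZ14}
and of Xu and Xu \cite{XX}. Sorting $h$ rather than $x$, the two bounds
\eqref{eq:tail}, and the estimate $\|h\|_2\le\sqrt2\,a+2e_0(r;k)$ all
come from that line of work. In \cite[Lemma~1.1]{CZ14} and
\cite[Theorem~2.1]{XX}, an inductive construction writes any vector
obeying \eqref{eq:tail} as a convex combination of $k$-sparse vectors
obeying the same bounds. Once this is built, \cite{XX} quickly derives
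noiseless recovery under a condition implied by $\delta_{2k}<1/2$. To
reach $1/\sqrt2$ with noise, \cite{CZ14} also uses a quadratic identity
over the whole combination, tunes a parameter, and solves a quadratic
inequality. Chen and Li \cite[Theorem~3.1]{CL} take the same route for
weighted $\ell_1$ minimization. With zero weights on an accurate set
$T$, their result has the threshold and the noise constant of part (i).
In our proof, the line \eqref{eq:threshold} replaces the inductive
construction, and the line \eqref{eq:main} replaces the three steps that
follow it.

Both of our tools are classical. Inequality \eqref{eq:threshold} is the
elementary half of the duality between the sum of the $k$ largest
absolute values and the norm $\max(\|\cdot\|_\infty,\|\cdot\|_1/k)$
\cite[Chapter~IV]{Bhatia}. It is the dual counterpart of the convex
decomposition, which Traonmilin and Gribonval \cite{TG} express as a
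bound on an atomic norm. The form \eqref{eq:rip} of the RIP is familiar
from the analysis of iterative hard thresholding \cite{Foucart}. What we
add is their combination at $z=(\Id-\Phi^\top\Phi)h_S$, where the last
$k$ indices are chosen from $z$ rather than from $h$. We know of no
earlier proof along these lines. Sharp RIP thresholds for the
rank-restricted matrix LASSO appear in a recent preprint of
R.~Y.~Zhang \cite{Zhang}; we have seen only excerpts of it and have not
compared the two arguments.

\section{Conclusion}
\label{sec:conclusion}

The stability of \iBPDN\ follows from the usual $\ell_1$ tail estimate,
one thresholding inequality, and the RIP on one set of $s+2k$ indices.
These three steps give Jacques' theorem with smaller constants, and they
reach the sharp threshold $1/\sqrt2$ with no additional work.

\end{document}
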